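\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\done}{\ \rule{0.5em}{0.5em}}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\done\medskip}

\begin{document}

\title{\textbf{Exact Conditions for Consistency and for the Bernstein--von Mises Property in Bayesian Nonparametric Estimation of Entropy}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Al-Labadi, Patel, Vakiloroayaei and Wan (2019) combined the Dirichlet process with sample spacings to estimate entropy, and stated a consistency theorem. That theorem is corrected here, turned into an equivalence and carried to the root-$n$ scale. The density $f$ enters through one deterministic quantity $\Delta_n$, the Kullback--Leibler divergence of $f$ from its equal-mass histograms. With the original equal weights, the estimator can be efficient, but its credible intervals then have coverage tending to zero. A reweighted estimator is introduced. For every $f$ such that $\log f(X)$ has finite positive variance, its posterior satisfies the Bernstein--von Mises theorem if and only if $\sqrt n\,\Delta_n\to0$. The criterion covers unbounded, discontinuous and heavy-tailed densities. For densities bounded away from zero on an interval, it can be met at every H\"older exponent above $1/4$, and this exponent is sharp.

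\vspace{9pt}\noindent\textsc{Keywords:} Bernstein--von Mises theorem, Dirichlet process, Efficiency, Entropy, Spacings.
\end{abstract}

\section{Introduction}

Let $F$ be a distribution function on the real line with density $f$. Its differential entropy (Shannon, 1948) is
\[
H(F)=-\int f(x)\log f(x)\,dx ,
\]
and the integral is assumed throughout to converge absolutely. Let $x=(x_1,\ldots,x_n)$ be a sample from $F$ with order statistics $x_{(i)}$, where $x_{(i)}$ means $x_{(1)}$ for $i<1$ and $x_{(n)}$ for $i>n$. Vasicek (1976) estimated $H(F)$ from the spacings $x_{(i+m)}-x_{(i-m)}$, the integer $m$ being the window size. With the boundary adjustment of Ebrahimi, Pflughoeft and Soofi (1994), his estimator is
\[
\frac1n\sum_{i=1}^n\log\frac{x_{(i+m)}-x_{(i-m)}}{k_i/n},\qquad k_i=\min(i+m,n)-\max(i-m,1).
\]

Al-Labadi, Patel, Vakiloroayaei and Wan (2019), referred to below as APVW, replaced the masses $k_i/n$ by random ones. Take $Y_1,\ldots,Y_N$ i.i.d.\ from $G$ and independent weights $(J_{1,N},\ldots,J_{N,N})\sim\text{Dirichlet}(a/N,\ldots,a/N)$. Their statistic is
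\begin{equation}\label{APVW}
H_{m,N,a}=\frac1N\sum_{i=1}^N\log\frac{Y_{(i+m)}-Y_{(i-m)}}{c_{i,a}},\qquad
c_{i,a}=\sum_{k=\max(i-m,1)+1}^{\min(i+m,N)}J_{k,N}.
\end{equation}
Their main result (Lemmas 3 and 4 there) states that $H_{m,N,a}\overset p\to H(G)$ when $N,m,a\to\infty$ and $m/N\to0$, and that the posterior version is consistent when $a/n\to0$. It gives no rate, and it does not say whether the spread of the posterior measures the error.

More is known about frequentist estimators. Strong laws for spacing estimators are given by Ekstr\"om (1999) and by Ho, Park and Oh (2025). Devroye and Gy\"orfi (2021) characterize $L_1$ consistency of the nearest neighbour estimator. Normal limits for spacings are due to Hall (1984), van Es (1992) and, for vanishing densities or unbounded support, El Haje Hussein and Golubev (2009). Berrett, Samworth and Yuan (2019) prove efficiency of weighted nearest neighbour estimators. In one dimension they require a bounded density, a moment of order above $1$ and smoothness above $1/2$. For densities bounded away from zero, Laurent (1996) reaches smoothness above $1/4$ by a second-order bias correction. Below $1/4$ the root-$n$ rate cannot be attained uniformly (Birg\'e and Massart, 1995).

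On the Bayesian side, Mazzuchi, Soofi and Soyer (2008) study the entropy of a Dirichlet process quantized on a partition. Castillo and Rousseau (2015) prove Bernstein--von Mises theorems for the entropy under histogram and Gaussian priors, for H\"older densities on $[0,1]$ that are bounded away from zero. Yiu, Fong, Holmes and Rousseau (2025) obtain such theorems for general functionals by a Bayesian bootstrap correction of a posterior that already contracts fast enough. These efficiency and Bernstein--von Mises results all give sufficient conditions.

This paper gives conditions that are necessary as well as sufficient. We first determine exactly when (\ref{APVW}) is consistent; the hypotheses of APVW turn out not to be enough. We then show that the equal outer weights in (\ref{APVW}) make the posterior too narrow, and we change them. The main result, Theorem \ref{main}, characterizes consistency, polynomial contraction rates and the Bernstein--von Mises property of the new posterior. It assumes no smoothness, boundedness, positivity or moment of the observations. To our knowledge, no such characterization of the Bernstein--von Mises property has been published for the entropy. A consequence is that spacings reach the threshold $1/4$ with no bias correction. All results are univariate and concern a fixed $F$.

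Section 1.1 recalls the Dirichlet process, and Section 2 states the theorems. Section 3 treats the tuning parameters and the computation. Section 4 applies the criteria to particular densities, and Section 5 concludes. The Appendix contains all the proofs.

\subsection{Dirichlet process}

Let $a>0$ and let $G$ be a probability measure on $\mathbb R$. We write $P\sim DP(a,G)$ if $(P(A_1),\ldots,P(A_k))$ is $\text{Dirichlet}(aG(A_1),\ldots,aG(A_k))$ for each finite measurable partition. Under this prior, the posterior is the Dirichlet process with parameter measure $aG+\sum_j\delta_{x_j}$ (Ferguson, 1973). Splitting the underlying gamma process in two, a posterior draw can be written as
\begin{equation}\label{post}
P=(1-\theta)P_J+\theta P_0,\qquad P_J=\sum_{j=1}^nJ_j\delta_{x_{(j)}}.
\end{equation}
Here $\theta\sim\text{Beta}(a,n)$, $(J_1,\ldots,J_n)\sim\text{Dirichlet}(1,\ldots,1)$ and $P_0\sim DP(a,G)$ are independent of each other and of $x$. The measure $P_J$ is the Bayesian bootstrap of Rubin (1981).

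Posterior probabilities are denoted by $\Pi(\cdot\,|\,x)$. The symbols $o_p$ and $O_p$ refer to the joint law of the sample from $F$ and the draw (\ref{post}). The posterior of a quantity $T$ is \emph{consistent} if $T-H(F)=o_p(1)$, and \emph{contracts at rate} $n^{-\gamma}$ if $T-H(F)=O_p(n^{-\gamma})$. These are equivalent to the usual definitions through convergence in probability of $\Pi(\cdot\,|\,x)$.

\section{Bayesian Estimation of the Entropy}

We assume from now on that
\begin{equation}\label{window}
m=m_n\text{ is nondecreasing},\qquad m\to\infty,\qquad h:=m/n\to0 .
\end{equation}
Let $Q(u)=\inf\{y:F(y)\ge u\}$ and $\ell(u)=-\log f(Q(u))$, so that $H(F)=\int_0^1\ell$. For an interval $I$ with endpoints $0<u<v<1$ and length $|I|$, put
\begin{equation}\label{D}
D(I)=|I|\log\frac{Q(v)-Q(u)}{|I|}-\int_I\ell=\int_{Q(u)}^{Q(v)}f\log\frac f{\bar f},
\end{equation}
where $\bar f$ is the average of $f$ over $[Q(u),Q(v)]$. Jensen's inequality gives $D(I)\ge0$. Set $D(I)=0$ if $I$ is empty or a point. For $t>0$ and $0<\eta<1/2$, define
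\[
\Delta(t,\eta)=\frac1t\int_{\mathbb R}D\big([u,u+t]\cap[\eta,1-\eta]\big)\,du,\qquad
\Delta_n=\Delta\Big(\frac mn,\frac1n\Big).
\]
In words, remove mass $1/n$ from each tail and cut the rest into bins of mass $m/n$. Then $\Delta_n$ is the divergence of $f$ from its histogram on these bins, averaged over the position of the first cut. We also need the boundary integral
\[
\tau_n=\int_0^{3h}|\ell|+\int_{1-3h}^1|\ell| ,
\]
which tends to zero. The first proposition makes $\Delta_n$ easy to bound.

\begin{proposition}\label{prop}
\begin{enumerate}
\item For all $t,t'>0$, $\ \Delta(t',\eta)\le12\max(1,t'/t)^5\Delta(t,\eta)$.
\item Let $L_n=Q(1-1/n)-Q(1/n)$. If $\Delta_n\to0$, then $h\log^+L_n\to0$. The converse holds when $E\log(1+|x_1|)<\infty$.
\item Suppose that $E|x_1|^\epsilon+Ef(x_1)^\epsilon<\infty$ for some $\epsilon>0$. Suppose also that, for some $0<\alpha\le1/2$ and some measurable $\lambda$,
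\begin{equation}\label{smooth}
\min\Big\{1,\Big|\frac{f(y)}{f(z)}-1\Big|\Big\}\le\lambda(z)|y-z|^\alpha,\qquad
\int_{\{f>0\}}\lambda^2f^{1-2\alpha}<\infty,
\end{equation}
the first inequality holding for $F$-almost every $z$ and all $y$. Then $\int_0^1\ell^2<\infty$, $\tau_n=O(h\log n)$ and $\Delta_n=O(h^{2\alpha}\log n)$.
\end{enumerate}
\end{proposition}

The next theorem gives the exact form of Lemma 3 of APVW.

\begin{theorem}\label{prior}
Let $G$ have a density with finite entropy. Let $m$ satisfy (\ref{window}) with $n=N$, let $a=a_N>0$, and compute $\Delta_N$ with $F=G$. Then
\[
H_{m,N,a}\overset p\to H(G)\quad\text{if and only if}\quad am/N\to\infty\ \text{ and }\ \Delta_N\to0 .
\]
\end{theorem}

Neither condition follows from the hypotheses of APVW; see Example 1. In particular, their proof treats terms of order $N/(am)$ as negligible.

For the posterior, APVW draw the $N$ atoms from the posterior base measure, so ties occur. If, say, $a$ is fixed, $N=n^3$ and $m\sim\sqrt N$, then with probability tending to one some observation is drawn more than $2m$ times, and (\ref{APVW}) equals $-\infty$. APVW advise counting the distinct atoms, and note that there are typically $n$ of them. We therefore take the observations as the knots and use the exact posterior (\ref{post}), which removes $N$ altogether. The statistic (\ref{APVW}) becomes
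\[
H^{E}(P)=\frac1n\sum_{i=1}^n\log\frac{x_{(i+m)}-x_{(i-m)}}{P\big((x_{(i-m)},x_{(i+m)}]\big)} .
\]
Put
\[
H_n^*=-\frac1n\sum_{j=1}^n\log f(x_j),\qquad \sigma^2=\operatorname{Var}\log f(x_1).
\]
An estimator is \emph{efficient} if it equals $H_n^*+o_p(n^{-1/2})$. Its asymptotic variance is then the semiparametric bound $\sigma^2$ (Laurent, 1996; Berrett, Samworth and Yuan, 2019).

\begin{theorem}\label{equal}
Let $G$ be arbitrary and let $a=a_n$.
\begin{enumerate}
\item If $a/n\to0$, then the posterior of $H^E(P)$ is consistent if and only if $\Delta_n\to0$.
\item Let $0<\sigma^2<\infty$, $a/\sqrt n\to0$ and $\sqrt n\,\tau_n\to0$. Then $H^E(P)=H_n^*+o_p(n^{-1/2})$ if and only if $\sqrt n\,\Delta_n\to0$. In that case the posterior median is efficient, but every equal-tailed credible interval of fixed level covers $H(F)$ with probability tending to zero.
\end{enumerate}
\end{theorem}

The intervals fail because the outer average in $H^E$ does not vary with $P$. We therefore weight each window by its posterior mass, as in the quantized entropy of Mazzuchi, Soofi and Soyer (2008). Let $\mathcal I=\{3-m,\ldots,n+m-2\}$, let $W_i=(x_{(i-m)},x_{(i+m)})$ be the \emph{open} window, and define
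\begin{equation}\label{HW}
H^W(P)=\frac1{2m-1}\sum_{i\in\mathcal I}P(W_i)\log\frac{|W_i|}{P(W_i)},
\end{equation}
where terms with $P(W_i)=0$ are zero.

Two features of (\ref{HW}) matter. First, every observation other than the two extremes lies in exactly $2m-1$ windows, so the term $\tau_n$ does not arise. Second, if $W_i$ contains $s$ observations, then its true probability is $\text{Beta}(s+1,n-s)$. This is also the size-biased law of $P_J(W_i)\sim\text{Beta}(s,n-s)$. Hence the biases of order $1/m$ in the numerator and the denominator cancel exactly, and $m$ may grow as slowly as we wish.

\begin{theorem}\label{main}
Fix any $a>0$ and any $G$, and let $m$ satisfy (\ref{window}).
\begin{enumerate}
\item The posterior of $H^W(P)$ is consistent if and only if $\Delta_n\to0$.
\item Let $\sigma^2<\infty$ and $0<\gamma\le1/2$. The posterior contracts at rate $n^{-\gamma}$ if and only if $\Delta_n=O(n^{-\gamma})$.
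\item Let $0<\sigma^2<\infty$, and let $\Phi$ be the standard normal distribution function. Then
\begin{equation}\label{bvm}
\sup_{t\in\mathbb R}\Big|\Pi\Big(\sqrt n\,\big(H^W(P)-H_n^*\big)\le t\,\Big|\,x\Big)-\Phi(t/\sigma)\Big|\overset p\to0
\end{equation}
if and only if $\sqrt n\,\Delta_n\to0$. In that case the posterior median is efficient, and the coverage of every equal-tailed credible interval tends to its nominal level.
\end{enumerate}
\end{theorem}

The proofs start from a device of Vasicek (1976): separate a distribution-free term and group the windows by their index modulo $2m$. We then compare each log-spacing with the average of $\ell$ over its window. The averages can be handled using only the integrability of $\ell$. What is left is nonnegative, so it cannot cancel, and we show that its order is that of $\Delta_n$.

\section{Computations and the Choices of $m$, $a$ and $G$}

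Theorem \ref{main} identifies the densities for which a good window exists.

\begin{corollary}\label{cor}
Let $0<\sigma^2<\infty$.
\begin{enumerate}
\item Some sequence $m$ satisfying (\ref{window}) gives (\ref{bvm}) if and only if $\sqrt n\,\Delta(1/n,1/n)\to0$.
\item The choice $m=\lceil\log n\rceil$ gives (\ref{bvm}) for every density that meets the conditions of Proposition \ref{prop}(3) with some $\alpha>1/4$. For fixed $a$, it also makes the posterior median of $H^E(P)$ efficient.
\end{enumerate}
\end{corollary}

Thus the smoothness need not be known. The rule $m=\lfloor\sqrt n+0.5\rfloor$ used by APVW is too large for (\ref{bvm}) even with exponential data; see Example 3. The criteria in Theorem \ref{main} do not involve $a$ or $G$, so their values $a=0.05$ and $G=N(0,1)$ may be kept.

\medskip
\noindent\textbf{Algorithm A} (\emph{Credible Interval for the Entropy}):
\begin{enumerate}
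\item[(i)] Sort the data and set $m=\lceil\log n\rceil$.
\item[(ii)] Partition $\mathbb R$ into the $n$ observations and $n+1$ open intervals. Draw their masses from the Dirichlet distribution with parameter $1+aG(\{x_j\})$ for the point $x_j$ and $aG(A)$ for an interval $A$.
\item[(iii)] Obtain the masses $P(W_i)$ by cumulative sums and evaluate (\ref{HW}).
\item[(iv)] Repeat (ii) and (iii), and report the median and the required quantiles.
\end{enumerate}
After sorting, each draw is exact and takes $O(n)$ operations.

\section{Examples}

The examples are analytic. Whenever (\ref{bvm}) is asserted, it is understood that $\sigma^2>0$.

\medskip\noindent\textbf{Example 1} (Both conditions of Theorem \ref{prior} matter). Let $G$ be uniform, $m=\lfloor\sqrt N+0.5\rfloor$ and $a=N^{1/4}$. Then $am/N\to0$. Next let $G$ be Cauchy, $m=\lfloor N/\log N\rfloor$ and $a=N$. Then $h\log L_N\to1$, so $\Delta_N\not\to0$. In both cases the hypotheses of APVW hold and $H_{m,N,a}$ is inconsistent.

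\medskip\noindent\textbf{Example 2} (Standard families). Suppose that $f>0$ and $|(\log f)'|\le1/\varrho(z)$ on $[z-\varrho(z),z+\varrho(z)]$. Then the first inequality in (\ref{smooth}) holds with $\lambda=2\varrho^{-\alpha}$. For a small constant $c$, the following choices work.
\begin{center}
\begin{tabular}{ll}\hline
Family&$\varrho(z)$\\\hline
Normal&$c/(1+|z|)$\\
Student $t$ with any degrees of freedom&$c(1+|z|)$\\
Gamma or Weibull with any shape $k>0$&$cz/(1+z)^{k+1}$\\
Beta with any parameters&$cz(1-z)$\\\hline
\end{tabular}
\end{center}
In each case $\int\varrho^{-2\alpha}f^{1-2\alpha}<\infty$ for all $\alpha<1/2$, and the moment conditions hold. So (\ref{bvm}) is true whenever $m=O(n^b)$ for some $b<1/2$. This includes the Cauchy density and unbounded gamma and beta densities.

\medskip\noindent\textbf{Example 3} (The square root rule). For the standard exponential law, $Q(u)=\ell(u)=-\log(1-u)$. On $I=[1-h/2,1-1/n]$ the increment of $Q$ is $\log(m/2)$, and the average of $\ell$ is at most $1+\log(2/h)$. By (\ref{single}) in the Appendix,
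\[
\Delta_n\ge D(I)/2\ge|I|\,\{\log\log(m/2)-1\}/2 .
\]
If $m\sim\sqrt n$, then $\sqrt n\,\Delta_n\to\infty$, and the posterior of $H^W(P)$ does not contract at the root-$n$ rate.

\medskip\noindent\textbf{Example 4} (Rough densities). Let $f$ be supported on finitely many bounded intervals, on each of which it is bounded away from zero and H\"older of order $\beta>1/4$. Take $1/4<\alpha<\min(\beta,1/2)$. Then (\ref{smooth}) holds with $\lambda(z)=C\operatorname{dist}(z,\text{endpoints})^{-\alpha}$, so Corollary \ref{cor}(2) applies.

Tails are also allowed. Let $f$ be bounded, with a finite moment of order $k>1$. Suppose the first inequality in (\ref{smooth}) holds with an exponent $\beta>1/4$ and with $\lambda\le C_\delta f^{-\delta}$ for every $\delta>0$. This is the type of condition that Berrett, Samworth and Yuan (2019) use with $\beta>1/2$. As the left side of the inequality is at most $1$, it also holds with any exponent $\alpha<\beta$ and the function $\lambda^{\alpha/\beta}$. H\"older's inequality gives $\int f^t<\infty$ for $1/(1+k)<t\le1$. So (\ref{smooth}) holds for $\alpha$ slightly above $1/4$.

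\medskip\noindent\textbf{Example 5} (The exponent $1/4$ is sharp). Let $Q(u)=\int_0^uq$, where
\[
q(u)=1+\frac1{20}\sum_{k\ge1}2^{-k/4}\cos(2^{k+1}\pi u).
\]
This Weierstrass function lies in $[1/2,3/2]$ and is H\"older of order $1/4$. Hence $f=1/(q\circ F)$ is bounded away from zero and H\"older of order $1/4$ on $[0,1]$. With $\bar q_I$ the average of $q$ on $I$,
\[
D(I)=\int_I\{q/\bar q_I-1-\log(q/\bar q_I)\}\ge c\int_I(q-\bar q_I)^2 .
\]
Writing $I=[u,u+h]$ and using periodicity, Parseval's identity gives
\[
\frac1h\int_0^1\!\!\int_I(q-\bar q_I)^2\,du=\sum_{k\ge1}\frac{2^{-k/2}}{800}\Big(1-\frac{\sin^2(2^k\pi h)}{(2^k\pi h)^2}\Big)\ge c'\sqrt h ,
\]
as the term with $1\le2^kh<2$ shows. Intervals not contained in $[1/n,1-1/n]$ contribute only $O(h)$. Thus $\sqrt n\,\Delta_n\ge c''\sqrt m$ for large $n$, and (\ref{bvm}) fails for every window satisfying (\ref{window}).

\section{Conclusion}

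The consistency theorem of APVW has been replaced by an equivalence. After the windows are weighted by their posterior masses, the single sequence $\Delta_n$ decides whether the Dirichlet process posterior of the entropy is consistent, how fast it contracts and whether it has the Bernstein--von Mises property. The posterior results concern the exact Dirichlet process. The additional error caused by an $N$-atom approximation has not been studied here.

\appendix
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}

Throughout, $n$ is large enough that $2\le m\le n/10$. The letter $C$ denotes constants that do not depend on $n$, and $\psi$ is the digamma function.

\subsection{Proof of Proposition \ref{prop}}

For $I$ with endpoints $u<v$, put $c(I)=\log\{(Q(v)-Q(u))/|I|\}$. Let $\phi(y)=e^y-1-y$. For $c\in\mathbb R$, define
\[
\Psi_c(I)=e^{-c}\{Q(v)-Q(u)\}+(c-1)|I|-\int_I\ell=D(I)+|I|\,\phi\big(c(I)-c\big).
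\]
The first expression shows that $\Psi_c$ is additive over adjacent intervals. The second shows that $\Psi_c(I)\ge D(I)\ge0$, and that $\Psi_{c(I)}(I)=D(I)$. Consequently,
\begin{equation}\label{super}
D(I)\ge\sum_bD(I_b)\quad\text{for non-overlapping intervals }I_b\subset I .
\end{equation}
In particular $D$ is monotone, and $t\Delta(t,\eta)$ is nondecreasing in $t$. If $|I|\le t$, then $I\subset[u,u+2t]$ for a set of $u$ of measure at least $t$. Therefore
\begin{equation}\label{single}
D(I)\le2\Delta(2t,\eta)\quad\text{if }I\subset[\eta,1-\eta]\text{ and }|I|\le t .
\end{equation}

1. If $t'\le t$, then (\ref{super}) gives $t\Delta(t,\eta)\ge\lfloor t/t'\rfloor\,t'\Delta(t',\eta)\ge t\Delta(t',\eta)/2$, as required.

For $t'>t$, let $I_1$ and $I_2$ be the intersections of $[\eta,1-\eta]$ with $[u,u+t]$ and $[u+t/2,u+3t/2]$. We claim that
\begin{equation}\label{union}
D(I_1\cup I_2)\le5\{D(I_1)+D(I_2)\}.
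\end{equation}
This is clear if one interval contains the other. Otherwise $I_0=I_1\cap I_2$ has length $t/2$. Put $c_k=c(I_k)$ and $\chi(y)=\phi(-y)$ for $y\ge0$. Since $\phi(y)\ge\chi(|y|)$,
\[
D(I_k)\ge\Psi_{c_k}(I_0)\ge(t/2)\,\chi(|c_0-c_k|),\qquad k=1,2 .
\]
The function $\chi$ is increasing and convex, and $\chi(y)/y^2$ is decreasing. Thus $\chi(y+y')\le2\chi(y)+2\chi(y')$, and so $t\chi(|c_1-c_2|)\le4\{D(I_1)+D(I_2)\}$. With $c=\max(c_1,c_2)$,
\[
D(I_1\cup I_2)\le\Psi_c(I_1)+\Psi_c(I_2)\le D(I_1)+D(I_2)+t\chi(|c_1-c_2|),
\]
which proves (\ref{union}). Integrating over $u$ gives $\Delta(1.5t,\eta)\le(20/3)\Delta(t,\eta)\le1.5^5\Delta(t,\eta)$. If $1.5^{k-1}t<t'\le1.5^kt$, then
\[
\Delta(t',\eta)\le1.5\,\Delta(1.5^kt,\eta)\le1.5^{5k+1}\Delta(t,\eta)\le12(t'/t)^5\Delta(t,\eta).
\]

2. Divide $[1/n,1-1/n]$ into intervals with lengths between $h/4$ and $h/2$. One of them, $I$, has $c(I)\ge\log L_n$. By (\ref{single}),
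\[
2\Delta_n\ge D(I)\ge(h/4)\log^+L_n-\int_I|\ell| .
\]
The last integral tends to zero, which proves the first assertion.

For the converse, put $I_u=[u,u+h]\cap[1/n,1-1/n]$ and $q_h(u)=\{Q(u+h)-Q(u)\}/h$. The set of $u$ with $0<|I_u|<h$ has measure $2h$. On it, $|I_u|c(I_u)\le h\log^+L_n+h\log(1/h)$. Hence
\begin{equation}\label{upper}
\Delta_n\le\int_{1/n}^{1-1/n-h}\log q_h-\int_{1/n}^{1-1/n}\ell+o(1).
\end{equation}
For almost every $u$, $Q$ is continuous at $u$ and $F'(Q(u))=f(Q(u))>0$. At such $u$, $\log q_h(u)\to\ell(u)$. With $\Theta=\arctan Q$, the mean value theorem gives
\[
\log^+q_h(u)\le\log^+\frac{\Theta(u+h)-\Theta(u)}h+\log\{1+Q(u)^2\}+\log\{1+Q(u+h)^2\}.
\]
The difference quotient of $\Theta$ has integral at most $\pi$, so the first term is uniformly integrable. The other two are translates of an integrable function. Fatou's lemma now bounds the upper limit of the first integral in (\ref{upper}) by $\int_0^1\ell$. Thus $\Delta_n\to0$.

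3. By H\"older's inequality and $E|x_1|^\epsilon<\infty$, we have $\int f^{1-\epsilon'}<\infty$ for small $\epsilon'>0$. Together with $Ef(x_1)^\epsilon<\infty$, this gives $\int_0^1e^{\epsilon'|\ell|}<\infty$. So $\ell\in L^2$ and, by Jensen's inequality, $\int_I|\ell|\le C|I|\log(2/|I|)$. The bound on $\tau_n$ follows. Markov's inequality gives $L_n=O(n^{1/\epsilon})$. Therefore
\begin{equation}\label{crude}
D(I)\le C|I|\log n\quad\text{if }I\subset[1/n,1-1/n]\text{ and }|I|\ge1/n .
\end{equation}
Let $I$ be such an interval with $|I|\le h$. For $v\in I$, put $z=Q(v)$ and $\delta(v)=\lambda(z)\{2h/f(z)\}^\alpha$. For almost every $v$ with $\delta(v)<1/2$, we have $|f(y)/f(z)-1|\le\delta(v)$ whenever $|y-z|\le2h/f(z)$. Each half of this neighbourhood of $z$ has probability greater than $h$, so the neighbourhood contains the range of the last integral in (\ref{D}). Using $\log y\le y-1$ and averaging over that range,
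\[
D(I)/|I|\le\overline{(f-\bar f)^2}\big/\bar f^{\,2}\le4\delta(v)^2 .
\]
When $\delta(v)\ge1/2$ we use (\ref{crude}). In both cases $D(I)/|I|\le C\delta(v)^2\log n$, and so $D(I)\le C\log n\int_I\delta^2$.

The set of $u$ with $0<|I_u|<1/n$ has measure $2/n$. On it, $D(I_u)\le Cn^{-1}\log n$ by monotonicity and (\ref{crude}). Integrating over $u$,
\[
\Delta_n\le C\log n\Big(\int_0^1\delta^2+\frac1n\Big),\qquad
\int_0^1\delta^2=(2h)^{2\alpha}\int_{\{f>0\}}\lambda^2f^{1-2\alpha}.
\]
Since $1/n\le h^{2\alpha}$, the proof is complete.\done

\subsection{Three lemmas}

Write $x_j=Q(U_j)$, with the $U_j$ i.i.d.\ uniform on $(0,1)$. Put $\ell_j=\ell(U_{(j)})$ and $r=2m-1$. For $i\in\mathcal I$, let
\[
V_i=(U_{(i-m)},U_{(i+m)}),\qquad S_i=\{j:2\le j\le n-1,\ |j-i|<m\},\qquad s_i=|S_i| ,
\]
with indices clipped as for the $x_{(i)}$. Let $\pi_i=P_J(W_i)=\sum_{j\in S_i}J_j$ and $d_i=D(V_i)/|V_i|$. Let $\bar\ell_i$ be the average of $\ell$ over $V_i$. By (\ref{D}),
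\begin{equation}\label{split}
\log|W_i|=\log|V_i|+\bar\ell_i+d_i,\qquad d_i\ge0 .
\end{equation}
The three lemmas treat the three terms on the right.

Each $j\in\{2,\ldots,n-1\}$ belongs to exactly $r$ of the sets $S_i$. For $1\le i\le n$, we have $k_i=s_i+1\in[m,2m]$ and $s_i\ge r/3$. For all $i\in\mathcal I$, $|V_i|\sim\text{Beta}(s_i+1,n-s_i)$, and thus
\begin{equation}\label{inverse}
E|V_i|^{-1}=n/s_i .
\end{equation}
Windows whose indices are congruent modulo $2m$ are disjoint. If centred variables $\zeta_i$ are uncorrelated within each residue class, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{classes}
E\Big(\sum_i\zeta_i\Big)^2\le2m\sum_iE\zeta_i^2 .
\end{equation}
Finally, write $W_i^+=(x_{(i-m)},x_{(i+m)}]$.

\begin{lemma}\label{free}
Each of the following is $o_p(n^{-1/2})$:
\[
\frac1n\sum_{i=1}^n\{\log(n|V_i|)-\psi(k_i)\},\quad
\frac1n\sum_{i=1}^n\{\log(nP_J(W_i^+))-\psi(k_i)\},\quad
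\frac1r\sum_{i\in\mathcal I}\pi_i\log\frac{|V_i|}{\pi_i}.
\]
\end{lemma}

\begin{proof}
Take independent standard exponentials $E_1,\ldots,E_n$ and $E_0',\ldots,E_n'$, with sums $\Sigma$ and $\Sigma'$. Represent $J_j=E_j/\Sigma$ and $U_{(j+1)}-U_{(j)}=E_j'/\Sigma'$. Then $\pi_i=A_i/\Sigma$ and $|V_i|=B_i/\Sigma'$, where $A_i$ and $B_i$ are independent gamma variables with shapes $s_i$ and $s_i+1$. Put
\[
z(A,B)=B-A-A\log(B/A),\qquad\text{so that}\qquad0\le z(A,B)\le(A-B)^2/B .
\]
The second moments of $z(A_i,B_i)$ and $z(s_i+1,B_i)$ are bounded by an absolute constant. Indeed, they are finite for each $s_i$. As $s_i\to\infty$, the eighth moments of $A_i-B_i$ and $s_i+1-B_i$ are $O(s_i^4)$, while $EB_i^{-4}=O(s_i^{-4})$, so the Cauchy--Schwarz inequality applies.

For the first expression, let $z_i=z(k_i,B_i)$. Since $E\log B_i=\psi(k_i)$,
\[
\log(n|V_i|)-\psi(k_i)=(B_i/k_i-1)-\log(\Sigma'/n)-(z_i-Ez_i)/k_i .
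\]
By (\ref{classes}), the average of the last term has variance $O(1/(nm))$. The average of $B_i/k_i-1$ is $n^{-1}\sum_jw_j(E_j'-1)$, where $0\le w_j\le2$ and $w_j=1$ for all but $O(m)$ indices. It therefore equals $\log(\Sigma'/n)+O_p(\sqrt m/n)$. Both errors are $o_p(n^{-1/2})$ by (\ref{window}). The same argument, with the $E_j$ in place of the $E_j'$, handles the second expression.

For the third, put $\Xi=r^{-1}\sum_iA_i\log(B_i/A_i)-\Sigma'+\Sigma$. We have $EA_i\log B_i=s_i\psi(s_i+1)=EA_i\log A_i$, so $E\Xi=-1$. Since $r^{-1}\sum_iA_i=\Sigma-E_1-E_n$,
\[
\Xi=\Big(\frac1r\sum_iB_i-\Sigma'\Big)+E_1+E_n-\frac1r\sum_iz(A_i,B_i).
\]
Each of $E_1',\ldots,E_{n-1}'$ occurs in $r$ or $r+1$ of the $B_i$. So the bracket has variance at most $n/r^2+2$. The last term has variance $O(n/m)$ by (\ref{classes}). Thus $\Xi=O_p(\sqrt{n/m})$. The third expression equals
\[
\Sigma^{-1}\{\Xi+z(\Sigma,\Sigma')-(E_1+E_n)\log(\Sigma/\Sigma')\}=\Sigma^{-1}\{\Xi+O_p(1)\},
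\]
which is $O_p((nm)^{-1/2})$.
\end{proof}

In what follows, $\nu\in\{1,2\}$ is such that $\ell\in L^\nu(0,1)$, and $\rho_n=n^{1/\nu-1}$. The value $\nu=1$ is always allowed, and $\nu=2$ is allowed when $\sigma^2<\infty$.

\begin{lemma}\label{linear}
\begin{enumerate}
\item $r^{-1}\sum_{i\in\mathcal I}\pi_i\bar\ell_i=\sum_{j=1}^nJ_j\ell_j+o_p(\rho_n)$.
\item $n^{-1}\sum_{i=1}^n\bar\ell_i=H_n^*+O_p(\tau_n)+o_p(\rho_n)$.
\item $\max_{i\in\mathcal I}|\bar\ell_i|=o_p(n\rho_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a residue class and condition on the endpoints of its windows. The points inside these windows are then independent uniform samples from the respective $V_i$. Hence, for every $g\ge0$, the average $\bar g_i$ of $g$ over $V_i$ satisfies
\begin{equation}\label{mean}
s_iE\bar g_i=\sum_{j\in S_i}Eg(U_{(j)}).
\end{equation}
If $\nu=2$, it also follows that the variables $\xi_i=\sum_{j\in S_i}(\bar\ell_i-\ell_j)$ are centred and uncorrelated within the class, with $E\xi_i^2=\sum_{j\in S_i}E(\bar\ell_i-\ell_j)^2$. Put
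\[
v_n=\frac1{rn}\sum_{i\in\mathcal I}\sum_{j\in S_i}E|\bar\ell_i-\ell_j|^\nu .
\]
As a function of $\ell\in L^\nu$, $v_n^{1/\nu}$ is a seminorm. It is at most $2\|\ell\|_\nu$, by (\ref{mean}) and Jensen's inequality. It tends to zero for Lipschitz $\ell$, because $E|V_i|\le2h$. Lipschitz functions are dense, so $v_n\to0$ for every $\ell\in L^\nu$.

For deterministic coefficients $0\le b_i\le3$, we obtain
\begin{equation}\label{xi}
\frac1{rn}\sum_ib_i\xi_i=o_p(\rho_n).
\end{equation}
Indeed, the first absolute moment is at most $3v_n$ if $\nu=1$. By (\ref{classes}), the second moment is at most $18v_n/n$ if $\nu=2$.

1. Let $e_j=r^{-1}\sum_{i:\,j\in S_i}(\bar\ell_i-\ell_j)$, so that $e_1=e_n=0$. The difference of the two sums in the statement is $\sum_jJ_je_j-J_1\ell_1-J_n\ell_n$. The last two terms are $o_p(\rho_n)$, because $\max_j|\ell_j|=o_p(n^{1/\nu})$. Jensen's inequality gives $\sum_jE|e_j|^\nu\le nv_n$. If $\nu=1$, then $E|\sum_jJ_je_j|\le v_n$. If $\nu=2$, the conditional mean of $\sum_jJ_je_j$ given $x$ is (\ref{xi}) with $b_i=1$. Its conditional variance is at most $n^{-2}\sum_je_j^2=o_p(1/n)$.

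2. We have
\[
\frac1n\sum_{i=1}^n\bar\ell_i=\frac1{rn}\sum_{i=1}^n\frac r{s_i}\xi_i+\frac1n\sum_{j=1}^nw_j\ell_j,\qquad
w_j=\sum_{1\le i\le n,\ j\in S_i}\frac1{s_i}.
\]
The first term is covered by (\ref{xi}). Moreover, $0\le w_j\le3$, and $w_j=1$ for $2m\le j\le n-2m+1$. With probability tending to one, $U_{(j)}\notin[3h,1-3h]$ for all other $j$. The second term then differs from $H_n^*$ by at most $2n^{-1}\sum_j|\ell(U_j)|1\{U_j\notin[3h,1-3h]\}$, whose mean is $2\tau_n$.

3. Fix $M>0$ and let $g=|\ell|^\nu1\{|\ell|>M\}$. Then $|\bar\ell_i|^\nu\le M^\nu+\bar g_i$. By (\ref{mean}), $\sum_{i=1}^nE\bar g_i\le3n\|g\|_1$. For $i<1$ we have $\bar g_i\le\|g\|_1/|V_{3-m}|$, and for $i>n$ we have $\bar g_i\le\|g\|_1/|V_{n+m-2}|$. By (\ref{inverse}), $E\max_i|\bar\ell_i|^\nu\le M^\nu+5n\|g\|_1$. Divide by $n$, let $n\to\infty$, and then let $M\to\infty$.
\end{proof}

The remainders are
\[
R_n=\frac1n\sum_{i=1}^nd_i,\qquad\bar R_n=\frac1{rn}\sum_{i\in\mathcal I}s_id_i,\qquad\text{with }0\le R_n\le3\bar R_n .
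\]

\begin{lemma}\label{rem}
Let $Z_n\ge0$ be random variables with $Z_n=O_p(\bar R_n)$ and $\Pr(Z_n\ge R_n/8)\to1$; for instance, $Z_n=R_n$. Let $\gamma\ge0$. Then $Z_n=o_p(n^{-\gamma})$ if and only if $\Delta_n=o(n^{-\gamma})$. Likewise, $Z_n=O_p(n^{-\gamma})$ if and only if $\Delta_n=O(n^{-\gamma})$.
\end{lemma}

\begin{proof}
\underline{Upper bound.} Fix an integer $K\ge3$ and put $\eta=1/(Kn)$. The event $\Omega_K=\{U_{(1)}\ge\eta,\ U_{(n)}\le1-\eta\}$ has probability at least $1-2/K$.

Consider first $m<i\le n-m$, where $s_i=r$. Summed over these $i$, the joint densities of the endpoints of $V_i$ at $(u,u+t)$ give
\[
n(n-1)\binom{n-2}rt^r(1-t)^{n-2-r},\qquad0<u<u+t<1 .
\]
This is $n$ times the density at $t$ of $T\sim\text{Beta}(2m,n-2m)$. By Proposition \ref{prop}(1) and $ET^5\le(4h)^5$,
\[
E\Big[1_{\Omega_K}\frac1n\sum_{i=m+1}^{n-m}d_i\Big]\le E\Delta(T,\eta)\le C\Delta(h,\eta).
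\]
For $i\le m$, we have $V_i\subset V_{m+1}$. These indices contribute to $\bar R_n$ at most
\[
D(V_{m+1})\cdot\frac1{rn}\sum_{i\le m}\frac{s_i}{|V_i|}.
\]
The second factor has mean at most $1$, by (\ref{inverse}). With probability tending to one, $|V_{m+1}|\le3h$. On $\Omega_K$, (\ref{single}) then gives $D(V_{m+1})\le2\Delta(6h,\eta)\le C\Delta(h,\eta)$. The indices $i>n-m$ are treated in the same way.

Since $m$ is nondecreasing, $m_{Kn}/(Kn)\ge h/K$. Proposition \ref{prop}(1) therefore gives $\Delta(h,\eta)\le12K^5\Delta_{Kn}$. We have shown that $1_{\Omega_K}\bar R_n=O_p(\Delta_{Kn})$ for each fixed $K$. As $K$ is arbitrary, both ``if'' statements follow.

\smallskip
\underline{Lower bound.} A grid of mesh $h$ cuts $[1/n,1-1/n]$ into intervals $I_b=[u_b,v_b]$, and $\Delta_n$ is the average of $\sum_bD(I_b)$ over the shifts of the grid. Fix a shift for which this sum is at least $\Delta_n$. Call $I_b$ \emph{good} if the following two conditions hold:
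\begin{itemize}
\item $I_b$ contains at most $3m/2$ of the $U_j$;
\item each of $(u_b-3h,u_b)$ and $(v_b,v_b+3h)$ that lies within $(0,1)$ contains at least $2m$ of the $U_j$.
\end{itemize}
By Chebyshev's inequality, $I_b$ is good with probability at least $1-10/m$. By Markov's inequality, $\sum_{\text{good}}D(I_b)\ge\Delta_n/2$ with probability at least $1-20/m$.

Suppose in addition that $U_{(1)}<1/n$ and $U_{(n)}>1-1/n$. The probability of this event tends to $(1-e^{-1})^2>1/3$. For a good $I_b$, let $U_{(j)}$ be the last point before it and $U_{(j')}$ the first point after it. Then $j'-j\le3m/2+1$, and $V_i\supset I_b$ whenever $j'-m\le i\le j+m$. This range contains at least $m/2$ integers of $[1,n]$, since it contains $m+1$ of them if it extends beyond $[1,n]$. Each such $V_i$ contains fewer than $2m$ points, so goodness gives $|V_i|\le7h$. By (\ref{super}),
\[
R_n\ge\frac1{7hn}\cdot\frac m2\sum_{\text{good}}D(I_b)\ge\frac{\Delta_n}{28}.
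\]
Thus $\liminf\Pr(Z_n\ge\Delta_n/224)>1/3$, which yields both ``only if'' statements.
\end{proof}

By (\ref{split}) and Lemmas \ref{free} and \ref{linear}(2),
\begin{equation}\label{hat}
\hat H_n:=\frac1n\sum_{i=1}^n\{\log(n|W_i|)-\psi(k_i)\}=H_n^*+R_n+O_p(\tau_n)+o_p(\rho_n).
\end{equation}

\subsection{Proof of Theorem \ref{prior}}

Apply (\ref{hat}) to $Y_1,\ldots,Y_N$ with $\nu=1$. This gives $\hat H_N=H(G)+R_N+o_p(1)$. Put $y=N/(am)$ and $\omega(t)=\log t-\psi(t)$. We use the standard bounds $1/(2t)\le\omega(t)\le1/t$ and $\psi'(t)\le1/t+1/t^2$. The difference
\[
H_{m,N,a}-\hat H_N=\frac1N\sum_{i=1}^N\{\psi(k_i)-\log(Nc_{i,a})\}
\]
has mean $b_N-N^{-1}\sum_i\omega(k_i)-\omega(a)$, where $b_N=N^{-1}\sum_i\omega(ak_i/N)$ lies in $[y/4,y]$. The two subtracted terms are at most $1/m$ and $hy$.

Write $c_{i,a}=\Gamma_i/\Gamma$, where $\Gamma_i$ and $\Gamma$ are gamma variables with shapes $ak_i/N$ and $a$, and the $\Gamma_i$ are independent within each residue class. The logarithm of a gamma variable with shape $t$ has variance $\psi'(t)$. By (\ref{classes}), the standard deviation of the difference is at most
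\[
\sqrt{2h(y+y^2)}+\sqrt{hy+h^2y^2}=o(1+y).
\]
Hence
\[
H_{m,N,a}-H(G)=R_N+b_N+o_p(1+y).
\]
If $y$ is bounded away from zero along a subsequence, then along it the right side exceeds $y/8$ with probability tending to one. If $y\to0$, the right side is $R_N+o_p(1)$, and Lemma \ref{rem} completes the proof.\done

\subsection{Proof of Theorem \ref{equal}}

By (\ref{post}),
\[
0\le H^E(P_J)-H^E(P)-\log(1-\theta)\le\frac\theta{1-\theta}\cdot\frac1n\sum_{i=1}^n\frac{P_0(W_i^+)}{P_J(W_i^+)} .
\]
We have $E[1/P_J(W_i^+)\,|\,x,P_0]=(n-1)/(k_i-1)\le n/(m-1)$ and $\sum_iP_0(W_i^+)\le2m$. So the last average has mean at most $4$. Since $\theta=O_p(a/n)$, it follows that $H^E(P)=H^E(P_J)+O_p(a/n)$. Lemma \ref{free} gives $H^E(P_J)=\hat H_n+o_p(n^{-1/2})$. By (\ref{hat}),
\[
H^E(P)=H_n^*+R_n+O_p(\tau_n+a/n)+o_p(\rho_n).
\]
Both equivalences now follow from Lemma \ref{rem}, with $\nu=1$ and $\nu=2$ respectively.

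If $H^E(P)=H_n^*+o_p(n^{-1/2})$, then every posterior quantile of fixed order in $(0,1)$ equals $H_n^*+o_p(n^{-1/2})$. In particular, the median is efficient. The limit $N(0,\sigma^2)$ of $\sqrt n(H_n^*-H(F))$ has no atom at zero, so the coverage tends to zero.\done

\subsection{Proof of Theorem \ref{main}}

\underline{Step I (the Bayesian bootstrap).} By (\ref{split}) and Lemmas \ref{free} and \ref{linear}(1),
\[
H^W(P_J)=\sum_{j=1}^nJ_j\ell_j+T_n+o_p(\rho_n),\qquad T_n=\frac1r\sum_{i\in\mathcal I}\pi_id_i\ge0 .
\]
As $E[T_n|x]=\bar R_n$, we have $T_n=O_p(\bar R_n)$. The part of $T_n$ with $1\le i\le n$ has conditional mean $\mu\ge R_n/3$. Since $\operatorname{Var}\pi_i\le s_i/n^2$, Minkowski's inequality bounds its conditional standard deviation by $\mu/\sqrt{m-1}$. Hence $\Pr(T_n\ge R_n/4)\to1$.

\smallskip
\underline{Step II (the prior).} The function $\kappa(t)=-t\log t$ is concave and subadditive, and $\kappa(tt')=t\kappa(t')+t'\kappa(t)$. Also, $r^{-1}\sum_iP'(W_i)\le2$ for every probability measure $P'$. Therefore
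\[
0\le H^W(P)-(1-\theta)H^W(P_J)-\theta H^W(P_0)\le2\kappa(\theta)+2\kappa(1-\theta).
\]
The right side is $O_p(n^{-1}\log n)$, because $\theta=O_p(1/n)$.

Let $M_n=3\log n+\max_i|\bar\ell_i|$, which is $o_p(n\rho_n)$ by Lemma \ref{linear}(3). With probability at least $1-1/n$, all gaps between the $U_{(j)}$ exceed $n^{-3}$. Every window is contained in one with $1\le i\le n$, and $d_i\le nR_n$ for the latter. On this event, (\ref{split}) gives $-M_n\le\log|W_i|\le M_n+nR_n$ for all $i\in\mathcal I$. Using $0\le\kappa(t)\le t\log n+1/n$ on $[0,1]$, we get
\[
-2M_n\le H^W(P_0)\le2nR_n+2M_n+2\log n+2 .
\]
Thus $\theta H^W(P_0)=T_n'+o_p(\rho_n)$ for some $T_n'$ with $0\le T_n'\le2n\theta R_n$. Since $\sum_jJ_j\ell_j=O_p(1)$, we conclude that
\begin{equation}\label{expansion}
H^W(P)=\sum_{j=1}^nJ_j\ell_j+Z_n+o_p(\rho_n),\qquad Z_n=(1-\theta)T_n+T_n' .
\end{equation}
By Step I, $Z_n$ satisfies the hypotheses of Lemma \ref{rem}.

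\smallskip
\underline{Step III (conclusion).} The sum $\sum_jJ_j\ell_j$ has the law of $\sum_jE_j\ell(U_j)/\Sigma$, so it tends to $H(F)$ in probability. Part 1 follows from (\ref{expansion}) with $\nu=1$ and Lemma \ref{rem}.

Now let $\sigma^2<\infty$, take $\nu=2$, and put
\[
X_n=\sqrt n\Big(\sum_jJ_j\ell_j-H_n^*\Big)=\frac n\Sigma\cdot\frac1{\sqrt n}\sum_j(E_j-1)(\ell_j-H_n^*).
\]
Almost surely, $n^{-1}\sum_j(\ell_j-H_n^*)^2\to\sigma^2$ and $\max_j|\ell_j-H_n^*|=o(\sqrt n)$. By Lindeberg's theorem, the conditional law of $X_n$ given $x$ tends to $N(0,\sigma^2)$ almost surely; compare Lo (1987). In particular, $\sum_jJ_j\ell_j=H(F)+O_p(n^{-1/2})$. Part 2 follows from (\ref{expansion}) and Lemma \ref{rem}.

For part 3, (\ref{expansion}) reads
\[
\sqrt n\,\big(H^W(P)-H_n^*\big)=X_n+\sqrt nZ_n+o_p(1).
\]
Suppose that $\sqrt n\,\Delta_n\to0$. Then $\sqrt nZ_n=o_p(1)$, and (\ref{bvm}) follows because $\Phi$ is continuous. The posterior quantile of order $b\in(0,1)$ is then $H_n^*+n^{-1/2}\{\sigma\Phi^{-1}(b)+o_p(1)\}$. This gives the efficiency of the median and, by the central limit theorem for $H_n^*$, the statement on coverage.

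Conversely, suppose that (\ref{bvm}) holds. Then $X_n$ and $X_n+\sqrt nZ_n$ both tend to $N(0,\sigma^2)$ in unconditional distribution. Hence
\[
E\big[\arctan(X_n+\sqrt nZ_n)-\arctan X_n\big]\to0 .
\]
The integrand is nonnegative and $X_n$ is tight, so $\sqrt nZ_n=o_p(1)$. Lemma \ref{rem} gives $\sqrt n\,\Delta_n\to0$.\done

\subsection{Proof of Corollary \ref{cor}}

1. Put $\varepsilon_n=\sqrt n\,\Delta(1/n,1/n)$. Proposition \ref{prop}(1) gives
\[
\varepsilon_n/12\le\sqrt n\,\Delta_n\le12m^5\varepsilon_n .
\]
By Theorem \ref{main}(3), (\ref{bvm}) forces $\varepsilon_n\to0$. Conversely, if $\varepsilon_n\to0$, take $m=\lceil\min\{\log n,(\sup_{k\ge n}\varepsilon_k)^{-1/10}\}\rceil$, with $0^{-1/10}=\infty$. This sequence satisfies (\ref{window}), and $m^5\varepsilon_n\to0$.

2. For $m=\lceil\log n\rceil$, Proposition \ref{prop}(3) gives $\sqrt n\,\Delta_n=O(n^{1/2-2\alpha}\log^2n)$ and $\sqrt n\,\tau_n=O(n^{-1/2}\log^2n)$. Both tend to zero, so Theorems \ref{main}(3) and \ref{equal}(2) apply.\done

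\end{document}
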